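\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A trichotomy for capital injections and dividends]{A trichotomy for capital injections and absolutely continuous dividend payments in a diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

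\begin{abstract}
We consider the optimal choice of capital injections and absolutely continuous dividends for a diffusion surplus. The volatility is positive and Lipschitz, and the dividend rate is bounded by a continuous function of the surplus. The drift $\mu$ is only assumed to be locally Lipschitz with $\limsup_{x\to\infty}\mu(x)/x<q$, where $q$ is the discount rate. Gu\'erin, Mata, Renaud and Roch proved a L{\o}kka--Zervos dichotomy for concave drifts with $\mu(0)>0$ and $\mu'<q$ and for concave nondecreasing bounds: it is optimal either never to inject or always to prevent ruin. We construct an optimal strategy under our weaker assumptions and show that there is exactly one further regime, in which the firm is protected only after its surplus has reached a positive level. This regime occurs even with a concave drift, a constant volatility and a constant bound. The dichotomy holds for all volatilities, bounds and injection costs if and only if $\mu'\le q$ almost everywhere on $\{x:0<\mu(x)<qx\}$. Its stronger form, with one dividend threshold and injections only at the origin, holds for all of them if and only if $\mu'\le q$ almost everywhere on $\{\mu>0\}$.

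\smallskip
\noindent AMS 2020 Subject Classifications: 93E20, 60J60, 60J70.
\end{abstract}

\maketitle

\section{Introduction}

We consider a firm whose surplus is a diffusion with drift $\mu$ and volatility $\sigma$. Its shareholders discount at rate $q$ and receive dividends at a rate that cannot exceed a function $F$ of the surplus. They may inject capital at any time, at a cost $\beta>1$ per unit, but they are not obliged to prevent ruin. This is the problem of Gu\'erin, Mata, Renaud and Roch \cite{GMRR26}. Our purpose is to solve it without assumptions on the shape of $\mu$ or $F$.

The value function $V$ is bounded below by the values of two restricted problems:
\begin{itemize}
\item the value $V_d$ obtained when injections are forbidden;
\item the value $V_c$ obtained when ruin is forbidden.
\end{itemize}
For a Brownian motion with drift and unrestricted dividends, L{\o}kka and Zervos \cite{LZ08} discovered that $V$ is always one of these two functions. Zhu and Yang \cite{ZY16} obtained such an alternative for diffusions under a growth restriction on the drift. With a concave bound on the dividend rate, the Brownian case is due to Renaud, Roch and Simard \cite{RRS26}. Mastromonaco et al.\ \cite{MFRS26} made it more explicit for affine bounds and added a penalty at ruin. The closest result to ours is the main theorem of \cite{GMRR26}, which builds on \cite{GMRR24}. It assumes that
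\begin{equation}\label{eq:old}
\mu \text{ is concave},\qquad \mu(0)>0,\qquad \mu'<q,\qquad F\text{ is concave and nondecreasing}.
\end{equation}
It states that $V=V_c$ if $V_d'(0)\ge\beta$ and $V=V_d$ if $V_d'(0)\le\beta$. In both cases dividends are paid above a single threshold, and capital is never injected at a positive level.

These assumptions leave out natural models. The condition $\mu'<q$ excludes a firm whose marginal return exceeds the discount rate when it is small, as well as a logistic population with intrinsic growth rate above $q$. The condition $\mu(0)>0$ excludes a firm that loses money when it has no assets. Some departures from the classical picture are already known. With singular dividends, Sethi and Taksar \cite{ST02} found that equity may be raised at a positive level; see also \cite{SLG84} for mandatory injections and \cite{HT20} for numerical results on harvesting and seeding. Loeffen and Palmowski \cite{LP26} obtain a positive injection level in a L\'evy model with two injection costs. Without injections, a single dividend threshold can fail to be optimal when the coefficients switch at a given level \cite{Thr26}. To our knowledge, it has not been determined for which diffusions the dichotomy holds, or what replaces it when it fails.

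We answer both questions for a locally Lipschitz drift with $\limsup_{x\to\infty}\mu(x)/x<q$, a positive Lipschitz volatility and a continuous bound $F\ge0$. Our first main result, Theorem~\ref{thm:tri}, gives two critical costs $1\le\beta_c\le\beta_d\le\infty$ and the following alternatives.
\begin{enumerate}
\item If $\beta\le\beta_c$, it is optimal always to prevent ruin, and $V=V_c$.
\item If $\beta\ge\beta_d$, it is optimal never to inject, and $V=V_d$.
\item If $\beta_c<\beta<\beta_d$, there is a level $a\in(0,\infty)$ such that it is optimal to inject nothing until the surplus reaches $a$, and to prevent ruin from then on. On $(0,a)$ we have $V>\max\{V_c,V_d\}$, and every optimal strategy has a ruin probability strictly between $0$ and $1$.
\end{enumerate}
A similar life cycle in two stages was found by D\'ecamps and Villeneuve \cite{DV22} in a two-dimensional model where shareholders learn about profitability. Here it arises in one dimension and with complete information.

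Our second main result, Theorem~\ref{thm:sharp}, says exactly when the third regime is absent. In particular, it is absent for all $\sigma$ and $F$ if and only if
\begin{equation}\label{eq:A}
\mu'\le q\quad\text{a.e. on }\{x: 0<\mu(x)<qx\}.
\end{equation}
The optimal strategies can be taken of the form found in \cite{GMRR26}, for all $\sigma$, $F$ and $\beta$, if and only if
\begin{equation}\label{eq:B}
\mu'\le q\quad\text{a.e. on }\{x:\mu(x)>0\}.
\end{equation}
Since \eqref{eq:old} implies \eqref{eq:B}, the main theorem of \cite{GMRR26} is a special case. For every concave drift in our class, an optimal strategy is described by at most four levels (Proposition~\ref{prop:uni}). The third regime does occur for logistic growth with a fixed running cost (Proposition~\ref{prop:ex}).

The proof in \cite{GMRR26} goes through the concavity and the $C^2$ regularity of the value functions. Both properties can fail here (Remark~\ref{rk:kink}). Instead, we read the Hamilton--Jacobi--Bellman (HJB) equation as a Skorokhod problem in the space variable, in which $V'$ is reflected at $\beta$, and we solve it by shooting. The other tools are classical: removal of the drift \cite{Zvo74}, an occupation estimate of Krylov type \cite{Kry80}, and the link between the curvature of a solution and the monotonicity of $\mu(x)-qx$, used for instance in \cite{SLG84,AV06}.

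\subsection{Model and problem formulation}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. The following assumption is in force throughout the paper.

\begin{assump}\label{ass}
The discount rate $q$ is positive, and:
\begin{enumerate}
\item $\mu\colon[0,\infty)\to\R$ is locally Lipschitz and $\limsup_{x\to\infty}\mu(x)/x<q$;
\item $\sigma\colon[0,\infty)\to(0,\infty)$ is Lipschitz;
\item $F\colon[0,\infty)\to[0,\infty)$ is continuous.
\end{enumerate}
\end{assump}

We extend these functions to $(-\infty,0)$ by their values at $0$. We fix $m_0\ge0$ and $m_1\in[0,q)$ such that $\mu(x)\le m_0+m_1x$ for $x\ge0$, and we set
\[
g(x)=\mu(x)-qx,\qquad G(x)=\mu(x)^+-qx,\qquad C_0=\frac1q\sup_{x\ge0}g(x)^+<\infty .
\]

A strategy $\pi=(\ell,K)$ consists of a progressively measurable dividend rate $\ell$ and an adapted, nondecreasing, c\`adl\`ag injection process $K$ with $K_{0-}=0$. The surplus and the dividend rate are required to satisfy
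\begin{equation}\label{eq:X}
\dd X_t=(\mu(X_t)-\ell_t)\,\dd t+\sigma(X_t)\,\dd W_t+\dd K_t,\qquad X_{0-}=x\ge0,\qquad 0\le\ell_t\le F(X_t).
\end{equation}
The strategy is admissible, written $\pi\in\Pi$, if $\E_x\int_{[0,\infty)}e^{-qt}\dd K_t<\infty$. With $\tau=\inf\{t\ge0:X_t<0\}$, its performance is
\[
J(x;\pi)=\E_x\left[\int_0^\tau e^{-qt}\ell_t\,\dd t-\beta\int_{[0,\tau)}e^{-qt}\,\dd K_t\right].
\]
Since $X$ has no downward jumps, $X_\tau=0$ and $\Delta K_\tau=0$ on $\{\tau<\infty\}$. Let $\Pi_d$ consist of the admissible strategies with $K\equiv0$, and $\Pi_c$ of those with $\tau=\infty$ almost surely. The functions $V$, $V_d$ and $V_c$ are the suprema of $J$ over $\Pi$, $\Pi_d$ and $\Pi_c$.

\emph{Refraction at $b$} is the dividend rule $\ell_t=F(X_t)\ind_{\{X_t\ge b\}}$. It is called \emph{pure} when $K\equiv0$. \emph{Reflection at $c$} is the injection rule that lifts the surplus to $c$ if it starts below $c$, and then reflects it at $c$ in the sense of Skorokhod.

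\subsection{Organization of the paper}

Section~\ref{sec:hjb} constructs a solution of the HJB equation. Section~\ref{sec:opt} identifies it with $V$ and produces an optimal strategy. The trichotomy is proved in Section~\ref{sec:tri}, and the conditions for the dichotomy in Section~\ref{sec:sharp}. Three technical proofs are given in the appendices.

\section{Analytical properties of the HJB equation}\label{sec:hjb}

In this section and the next we allow $\beta\in(1,\infty]$. The value $\beta=\infty$ stands for the problem without injections: only strategies in $\Pi_d$ are used, all terms in $K$ are dropped, and $V$ means $V_d$.

\subsection{A reflected differential equation}

Let $\W$ be the set of functions in $C^1[0,\infty)$ whose derivative is locally Lipschitz. For $v\in\W$, define almost everywhere
\[
\D v=qv-\tfrac12\sigma^2v''-\mu v'-F\,(1-v')^+ .
\]
The HJB equation and its boundary condition are
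\begin{align}
\min\{\D v,\ \beta-v'\}&=0\quad\text{a.e. on }(0,\infty),\label{eq:hjb}\\
\min\{v(0),\ \beta-v'(0)\}&=0.\label{eq:bc}
\end{align}

\begin{definition}
A function $v\in\W$ is a \emph{solution} if it satisfies \eqref{eq:hjb}, and a \emph{supersolution} if $\D v\ge0$ a.e.\ and $v'\le\beta$. A solution is \emph{proper} if it satisfies \eqref{eq:bc} and $0\le v(x)\le x+C_0$ for all $x\ge0$.
\end{definition}

For a solution $v$, the set $I(v)=\{v'=\beta\}$ is closed. Outside $I(v)$, the function $v$ is $C^2$ and $\D v=0$ at every point. Almost everywhere on $I(v)$ we have $v''=0$, and hence $\D v=qv-\beta\mu$.

We denote by $\psi$ the solution of the linear problem
\[
\tfrac12\sigma^2\psi''+\mu\psi'=q\psi,\qquad\psi(0)=0,\quad\psi'(0)=1 .
\]
We have $\psi'>0$, because at a first zero of $\psi'$ the equation would give $\psi''>0$.

\begin{lemma}\label{lem:ivp}
\begin{enumerate}
\item For all real $v_0$ and $p_0\le\beta$, there is a solution with $v(0)=v_0$ and $v'(0)=p_0$, and it is unique on every interval $[0,z]$. It depends continuously, for locally uniform convergence, on $(v_0,p_0)$, and also on $\kappa\ge0$ when $F$ is replaced by $\kappa F$.
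\item Let $v$ be a solution. If $x\in I(v)$ and $qv(x)>\beta\mu(x)$, then $[x,x+\eps]\subset I(v)$ for some $\eps>0$. Consequently, $\D v=0$ a.e.\ outside the interior of $I(v)$, and $qv(c)=\beta\mu(c)$ whenever $[a,c]$ is a connected component of $I(v)$ with $a<c$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\beta=\infty$ this is the Cauchy--Lipschitz theorem, so let $\beta<\infty$. Given a continuous function $p$, set
\[
v(x)=v_0+\int_0^xp,\qquad P(x)=p_0+\int_0^x\frac{2}{\sigma^2}\bigl(qv-\mu p-F(1-p)^+\bigr).
\]
If $p$ is locally Lipschitz and $p(0)=p_0$, then $P(x)-p(x)=\int_0^x2\sigma^{-2}\D v$. Thus \eqref{eq:hjb} says that $p\le\beta$ and that $P-p$ is nondecreasing and grows only on $\{p=\beta\}$. By Skorokhod's lemma \cite[Lemma~3.6.14]{KS91}, these properties are equivalent to
\begin{equation}\label{eq:sk}
p(x)=P(x)-\sup_{y\le x}\,(P(y)-\beta)^+ .
\end{equation}
Any continuous solution of \eqref{eq:sk} is locally Lipschitz, since $P$ is $C^1$. Call the right-hand side $\Phi p$. On each compact interval,
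\[
|\Phi p(x)-\Phi\tilde p(x)|\le C\int_0^x\sup_{[0,y]}|p-\tilde p|\,\dd y .
\]
Picard iteration and Gronwall's lemma now give (1).

Under the hypothesis of (2), we have $P'(x)>0$, and the supremum in \eqref{eq:sk} equals $P(x)-\beta$. Hence $p=\beta$ on a right neighbourhood of $x$. Such a point $x$ lies in the interior of $I(v)$, or is one of the countably many left endpoints of the components of this interior. This gives the first consequence. For the second, $qv\ge\beta\mu$ on $[a,c]$ by continuity, and a strict inequality at $c$ would extend the component.
\end{proof}

\subsection{Comparison results and existence of a proper solution}

\begin{lemma}\label{lem:comp}
Let $u,w\in\W$.
\begin{enumerate}
\item If $\D u\le\D w$ a.e.\ on $[y,z]$, $u(y)\ge w(y)$ and $u'(y)\ge w'(y)$, then $u\ge w$ and $u'\ge w'$ on $[y,z]$.
\item If $\D u\le\D w$ a.e., $u\le w$ on $[0,\infty)$ and $u(y)=w(y)$ for some $y>0$, then $u\equiv w$.
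\end{enumerate}
\end{lemma}

\begin{proof}
The difference $d=u-w$ satisfies $\frac12\sigma^2d''+\gamma d'\ge qd$ a.e.\ for a Borel function $\gamma$ with $\mu-F\le\gamma\le\mu$. With $E=\exp\int2\gamma/\sigma^2$, this reads $(Ed')'\ge2q\sigma^{-2}Ed$. In case (1) we get $d'(x)\ge-C\int_y^xd^-$, and then $d^-(x)\le C'\int_y^xd^-$. Gronwall's lemma gives $d^-=0$, and so $d'\ge0$. In case (2) we have $d(y)=d'(y)=0$. The same argument, run on both sides of $y$, gives $d\ge0$, and so $d\equiv0$.
\end{proof}

\begin{lemma}\label{lem:max}
If a solution $v$ satisfies \eqref{eq:bc} and takes a negative value, then $v(x)\le x+C_0$ for all $x\ge0$.
\end{lemma}

\begin{proof}
Since $v(0)\ge0$, there is a point $z$ with $v(z)<0$ and $v'(z)<0$. The zero function satisfies $\D0=-F\le0$, so $v\le0$ on $[z,\infty)$ by Lemma~\ref{lem:comp}. Therefore $v(x)-x$ attains its maximum at some point $y$. If $y=0$, then $v'(0)\le1<\beta$, and the maximum is $v(0)=0$. If $y>0$, then $v'(y)=1$, the function $v$ is $C^2$ near $y$, and $v''(y)\le0$. The equation gives $qv(y)\le\mu(y)$, that is, $v(y)-y\le g(y)/q\le C_0$.
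\end{proof}

\begin{proposition}\label{prop:shoot}
A proper solution exists.
\end{proposition}

\begin{proof}
For $\theta\in\R$, let $v_\theta$ be the solution with $v_\theta(0)=(\theta-\beta)^+$ and $v_\theta'(0)=\min\{\theta,\beta\}$. It satisfies \eqref{eq:bc}. Let $N$ be the set of those $\theta$ for which $v_\theta$ takes a negative value. This set is open and contains $(-\infty,0)$.

It is also bounded above, by Lemma~\ref{lem:max}. Indeed, if $\beta<\infty$, then $v_\theta(0)>C_0$ for large $\theta$. If $\beta=\infty$, then $v_\theta=\theta\psi$ on $[0,1]$ as soon as $\theta\min_{[0,1]}\psi'\ge1$, so $v_\theta(1)>1+C_0$ for large $\theta$.

Let $\theta^*=\sup N$. Since $\theta^*\notin N$, we have $v_{\theta^*}\ge0$. Since $\theta^*$ is a limit of points of $N$, Lemmas~\ref{lem:ivp} and~\ref{lem:max} give $v_{\theta^*}(x)\le x+C_0$.
\end{proof}

\section{An optimal strategy in $\Pi$}\label{sec:opt}

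\subsection{A verification identity}

It\^o's formula holds for any real semimartingale and any function with an absolutely continuous derivative. Moreover, since $\sigma>0$, the occupation density formula shows that $X$ spends no time in a given Lebesgue null set. For both facts, see \cite[Chapter~IV, Section~7]{Pro05}. Thus, for $w\in\W$ and any strategy, we have up to time $\tau$
\begin{equation}\label{eq:ito}
\dd w(X_t)=(qw(X_t)-\ell_t)\,\dd t+\beta\,\dd K_t-\dd A^w_t+(\sigma w')(X_t)\,\dd W_t,
\end{equation}
where, with $K^c$ the continuous part of $K$,
\begin{multline*}
A^w_t=\int_0^t\bigl[\D w+F(1-w')^+-\ell_s(1-w')\bigr](X_s)\,\dd s\\
+\int_0^t(\beta-w'(X_s))\,\dd K^c_s+\sum_{0\le s\le t}\int_{X_{s-}}^{X_s}(\beta-w'(y))\,\dd y .
\end{multline*}
Note that $F(1-w')^+\ge\ell(1-w')$ for $0\le\ell\le F$. Hence all three terms are nondecreasing when $w$ is a supersolution.

\begin{lemma}\label{lem:ver}
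If $w$ is a supersolution of at most linear growth and $\pi\in\Pi$, then
\[
w(x)=J(x;\pi)+w(0)\,\E_x\bigl[e^{-q\tau}\ind_{\{\tau<\infty\}}\bigr]+\E_x\int_{[0,\tau)}e^{-qt}\,\dd A_t^w .
\]
\end{lemma}

The proof is in Appendix~\ref{app:ver}.

\subsection{Reflection at a rising floor}

Let $v$ be a proper solution. Set
\[
a=\inf I(v)\in[0,\infty],\qquad \ell^*(x)=F(x)\ind_{\{v'(x)\le1\}} .
\]
We look for a strategy with $A^v\equiv0$. It should pay at rate $\ell^*(X_t)$ and inject only within $I(v)$. It should also avoid the interior of $I(v)$, where $\D v$ may be positive. So, each time the surplus reaches an interval of $I(v)$, we lift it to the top of that interval and use this point as a reflecting floor. In general the intervals may accumulate, and the strategy is obtained as a monotone limit.

\begin{proposition}\label{prop:constr}
For each $x\ge0$ there is a strategy $\pi^*$ such that $\ell_t=\ell^*(X_t)$ and $A^v_t=0$ for all $t<\tau$. It makes no injection unless the surplus reaches $[a,\infty)$ before ruin, and none before that time. From that time on, the surplus stays in $[a,\infty)$. If $I(v)=[a,c]$, its injections from that time on are those of reflection at $c$.
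\end{proposition}

The proof is in Appendix~\ref{app:constr}.

\subsection{Optimality}

\begin{theorem}\label{thm:value}
For every $\beta\in(1,\infty]$, the value function $V$ is the unique proper solution, and $\pi^*$ is admissible and optimal. An admissible strategy is optimal if and only if $A^V=0$ on $[0,\tau)$ almost surely and $V(0)\,\p_x(\tau<\infty)=0$.
\end{theorem}

\begin{proof}
Let $v$ be any proper solution. Lemma~\ref{lem:ver} gives $v\ge V$. Under $\pi^*$, equations \eqref{eq:X} and \eqref{eq:ito} give, up to time $\tau$,
\[
\dd\bigl[e^{-qt}(v(X_t)-X_t)\bigr]=e^{-qt}\bigl[(\beta-1)\,\dd K_t-g(X_t)\,\dd t\bigr]+\dd M_t
\]
for a local martingale $M$. We localize and use $0\le v(y)\le y+C_0$ and $g\le qC_0$. For $\beta<\infty$ this yields
\begin{equation}\label{eq:adm}
(\beta-1)\,\E_x\int_{[0,\infty)}e^{-qt}\,\dd K_t\le x+2C_0 .
\end{equation}
Thus $\pi^*$ is admissible. By \eqref{eq:bc}, either $v(0)=0$, or $a=0$ and then $\tau=\infty$. Lemma~\ref{lem:ver} therefore gives $J(x;\pi^*)=v(x)$, so $v=V$. The last assertion is Lemma~\ref{lem:ver} with $w=V$.
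\end{proof}

In particular, $V_d$ is of class $C^2$, with $\D V_d=0$ and $V_d(0)=0$.

\section{Solution to the general optimization problem}\label{sec:tri}

From now on $\beta\in(1,\infty)$, unless stated otherwise. We write $I=I(V)$ and $a=a(\beta)=\inf I$, and we define
\[
\beta_c=\sup\{\beta>1:V_c(0)\ge0\},\qquad \beta_d=\max\Bigl\{1,\ \sup_{x\ge0}V_d'(x)\Bigr\},
\]
with $\beta_c=1$ if the first set is empty.

\subsection{The trichotomy}

\begin{theorem}\label{thm:tri}
Under Assumption~\ref{ass}, the cost $\beta_c$ is finite and
\begin{equation}\label{eq:order}
\max\{1,V_d'(0)\}\le\beta_c\le\beta_d .
\end{equation}
We have $\beta_c=\beta_d$ if and only if $\beta_d=\max\{1,V_d'(0)\}$. Moreover:
\begin{enumerate}
\item The conditions $\beta\le\beta_c$, $V_c(0)\ge0$, $a=0$ and $V=V_c$ are equivalent.
\item The conditions $\beta\ge\beta_d$ and $V=V_d$ are equivalent.
\item If $\beta_c<\beta<\beta_d$, then $0<a<\infty$ and
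\[
V>\max\{V_c,V_d\}\ \text{ on }(0,a),\qquad V=V_c>V_d\ \text{ on }[a,\infty).
\]
The optimal strategy $\pi^*$ injects nothing until the surplus reaches $[a,\infty)$, and prevents ruin afterwards. From any $x\in(0,a)$, every optimal strategy satisfies $0<\p_x(\tau<\infty)<1$. Finally, $a(\beta)$ is strictly increasing on $(\beta_c,\beta_d)$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:tri}}

We first compare $V$ with each restricted value function.

\begin{proposition}\label{prop:Vc}
We have $V=V_c$ on $[a,\infty)$ and $V>V_c$ on $[0,a)$. Also, $V_c(0)<0$ for all large $\beta$.
\end{proposition}

\begin{proof}
For $x\ge a$ the optimal strategy $\pi^*$ belongs to $\Pi_c$, which gives the equality.

For $y>0$, let $\eta_y(x)=((y-x)^+)^k$, where $k\ge3$ is so large that
\[
\tfrac12\sigma^2k(k-1)\ge(|\mu|+F)ky+qy^2\quad\text{on }[0,y].
\]
For any $w\in\W$ and $\eps>0$ we then have
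\begin{equation}\label{eq:eta}
\D(w-\eps\eta_y)\ge\D w+\eps\bigl(\tfrac12\sigma^2\eta_y''-(|\mu|+F)|\eta_y'|-q\eta_y\bigr)\ge\D w .
\end{equation}
By Lemma~\ref{lem:ver}, every supersolution of at most linear growth dominates $V_c$, whatever its sign at $0$.

Let $x<y<a$. Since $\max_{[0,y]}V'<\beta$, the function $V-\eps\eta_y$ is a supersolution for small $\eps$. Hence $V_c(x)\le V(x)-\eps\eta_y(x)<V(x)$.

Finally, $w(x)=x+C_0$ satisfies $\D w=qC_0-g\ge0$. By \eqref{eq:eta}, the function $w-(C_0+1)\eta_1$ is a supersolution for all large $\beta$. Its value at $0$ is $-1$.
\end{proof}

\begin{proposition}\label{prop:Vd}
If $\beta\ge\beta_d$, then $V=V_d$. If $\beta<\beta_d$, then $V>V_d$ on $(0,\infty)$. If $\beta<\beta_d$ and $V(0)=0$, then $\D V>0$ on some nonempty open interval contained in $I$.
\end{proposition}

\begin{proof}
If $V_d'\le\beta$, then $V_d$ is a proper solution for the cost $\beta$, so $V_d=V$. If $\beta<\beta_d$, then $V\ne V_d$, because $V'\le\beta$. Since $V_d\le V$ and $\D V_d=0\le\D V$, Lemma~\ref{lem:comp}(2) gives $V>V_d$ on $(0,\infty)$.

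Suppose in addition that $V(0)=0$. If $\D V$ vanished a.e., then $V$ would be the proper solution for the cost $\infty$, which is $V_d$. So it does not vanish a.e. By Lemma~\ref{lem:ivp}(2), the continuous function $qV-\beta\mu$ is then positive somewhere in the interior of $I$, where it equals $\D V$.
\end{proof}

We can now prove the assertions of the theorem.

\smallskip
\emph{Parts (1) and (2).} If $a=0$, then $V=V_c$ by Proposition~\ref{prop:Vc}, and this implies $V_c(0)\ge0$. If $a>0$, then $V(0)=0$ by \eqref{eq:bc}, and so $V_c(0)<0$. As a function of $\beta$, the value $V_c(0)$ is a supremum of nonincreasing affine functions and is at most $C_0$. Unless it is identically $-\infty$, it is therefore convex, continuous and nonincreasing on $(1,\infty)$. In either case $\{\beta>1:V_c(0)\ge0\}=(1,\beta_c]$, where $\beta_c<\infty$ by Proposition~\ref{prop:Vc}. This proves (1). Part (2) is contained in Proposition~\ref{prop:Vd}.

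\smallskip
\emph{The critical costs.} If $1<\beta<V_d'(0)$, then $V\ge V_d$ and $V'\le\beta$ force $V(0)>0$. Hence $a=0$ and $\beta\le\beta_c$. If $\beta>\beta_d$, then $V=V_d$ and $a=\infty$, so $\beta>\beta_c$. This proves \eqref{eq:order}. If $\beta_c=\beta_d>1$, then at this cost $V=V_d$ and $a=0$, so $V_d'(0)=\beta_d$. Together with \eqref{eq:order}, this gives the criterion for $\beta_c=\beta_d$.

\smallskip
\emph{Part (3).} By (1), we have $a>0$ and $V(0)=0$. Proposition~\ref{prop:Vd} provides a bounded interval $(y,z)\subset I$ on which $\D V>0$. In particular $a<\infty$. The comparisons between $V$, $V_c$ and $V_d$ follow from Propositions~\ref{prop:Vc} and~\ref{prop:Vd}, and the description of $\pi^*$ from Proposition~\ref{prop:constr}.

Consider any optimal strategy from $x\in(0,a)$, so that $A^V=0$ before ruin. It cannot inject from a level in $[0,a)$, where $V'<\beta$. Until it leaves $[0,a)$, the surplus is thus an It\^o process with bounded drift and nondegenerate diffusion coefficient $\sigma(X_t)$. By Girsanov's theorem it leaves through $0$ with positive probability. Hence $\p_x(\tau<\infty)>0$.

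Next, let $T=\inf\{t:X_t\ge z\}$, and let $S_F$ solve $\frac12\sigma^2S_F''+(\mu-F)S_F'=0$ with $S_F(0)=0$ and $S_F'(0)=1$. The process $S_F(X_{t\wedge\tau\wedge T}\wedge z)$ is a bounded submartingale with positive initial value. Hence $\p_x(\tau<T)<1$. After time $T$, ruin would require the surplus to spend a positive time in $(y,z)$, since it is right-continuous and has no downward jumps. This is excluded by $A^V=0$. Hence $\p_x(\tau<\infty)<1$.

Finally, let $\beta_c<\beta_1<\beta_2<\beta_d$, with value functions $V_1\ge V_2$. Both vanish at $0$, so $V_1'(0)\ge V_2'(0)$. Almost everywhere on $[0,a(\beta_1)]$ we have $\D V_1=0\le\D V_2$. Lemma~\ref{lem:comp} gives $V_2'\le V_1'\le\beta_1<\beta_2$ on this interval, so $a(\beta_2)>a(\beta_1)$. \qed

\section{Range of validity of the dichotomy}\label{sec:sharp}

We say that \emph{the dichotomy holds} for $(\mu,\sigma,F)$ if, for each $\beta>1$, either $V=V_c$ or $V=V_d$. By Theorem~\ref{thm:tri}, this means that $\beta_c=\beta_d$.

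Since $G'=\mu'\ind_{\{\mu>0\}}-q$ a.e., condition \eqref{eq:B} says that $G$ is nonincreasing. Likewise, condition \eqref{eq:A} says that $\min\{G,0\}$ is nonincreasing.

\subsection{Level crossings and the shape of the optimal strategy}

In the next two lemmas, $v$ is the proper solution for some $\beta\in(1,\infty]$. Because $v(x)\le x+C_0$, every component of $\{v'>\lambda\}$ is bounded when $\lambda>1$.

\begin{lemma}\label{lem:cross}
Let $\Gamma$ be $g$ or $G$. Let $1<\lambda<\beta$ and $y<z$ with $v'(y)=v'(z)=\lambda$. If $v'>\lambda$ on $(y,z)$, then
\[
\lambda\Gamma(y)\le q(v(y)-\lambda y)<q(v(z)-\lambda z)\le\lambda\Gamma(z).
\]
If $v'<\lambda$ on $(y,z)$, the three inequalities are reversed.
\end{lemma}

\begin{proof}
The function $v$ is $C^2$ near any point where $v'=\lambda$, and at such a point $\frac12\sigma^2v''=qv-\lambda\mu$. If $v''\ge0$ there, then $qv\ge\lambda\mu^+\ge\lambda\mu$, since $v\ge0$. If $v''\le0$, then $qv\le\lambda\mu\le\lambda\mu^+$. This gives the outer inequalities. The middle one follows by integrating $v'-\lambda$.
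\end{proof}

\begin{lemma}\label{lem:A}
Under \eqref{eq:A}, we have $v'\le\max\{1,v'(0)\}$.
\end{lemma}

\begin{proof}
Otherwise, choose $\lambda$ with $\max\{1,v'(0)\}<\lambda<\sup v'$. Then $\lambda<\beta$, and $v(0)=0$ by \eqref{eq:bc}. At $x_1=\inf\{v'>\lambda\}$ we have $v(x_1)<\lambda x_1$. By continuity, some component $(y,z)$ of $\{v'>\lambda\}$ satisfies $v(y)<\lambda y$. Lemma~\ref{lem:cross} gives $G(y)<\min\{G(z),0\}$, contrary to \eqref{eq:A}.
\end{proof}

Call a function \emph{unimodal} if it is nondecreasing on $[0,m]$ and nonincreasing on $[m,\infty)$ for some $m\ge0$. If $\mu$ is concave, then $g$ is unimodal. If in addition $\mu(0)\ge0$, then so is $G$.

\begin{proposition}\label{prop:uni}
\begin{enumerate}
\item Suppose that $g$ or $G$ is unimodal. Then $B=\{V'>1\}$ is a bounded interval, possibly empty, and $I$ is either empty or an interval $[a,c]\subset B$. It is optimal to pay nothing in $B$, to pay at the maximal rate outside $B$, and to inject only by reflection at $c$, starting when the surplus first reaches $[a,\infty)$.
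\item Suppose that $G$ is unimodal. Then the dichotomy holds and $B=[0,b)$ for some $b\ge0$. If $\beta\ge V_d'(0)$, pure refraction at $b$ is optimal. If $\beta\le V_d'(0)$, then $I=[0,c]$ with $c<b$, and refraction at $b$ with reflection at $c$ is optimal. In the latter case, $c>0$ whenever $qV(0)>\beta\mu(0)$, and $c>0$ implies $\beta g(c)=qV(0)$.
\item If $G$ is nonincreasing, reflection at $c$ in (2) can be replaced by reflection at $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $\Gamma\in\{g,G\}$ be unimodal. We claim that $\max\{V',1\}$ is quasi-concave. If not, there are $x_1<x_2<x_3$ and $\lambda$ with
\[
\max\{1,V'(x_2)\}<\lambda<\min\{V'(x_1),V'(x_3)\}.
\]
Let $(y,z)$ be the component of $\{V'<\lambda\}$ containing $x_2$, and $(y',z')$ the component of $\{V'>\lambda\}$ containing $x_3$. Then $z\le y'$. Lemma~\ref{lem:cross} gives $\Gamma(y)>\Gamma(z)$ and $\Gamma(y')<\Gamma(z')$, contradicting unimodality. Hence $B$ and $I$ are intervals.

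If $B$ were unbounded, $V'$ would be eventually monotone. Since $V(x)\le x+C_0$, it would decrease to $1$. But then $\frac12\sigma^2V''\ge qV-(m_0+m_1x)V'>0$ for large $x$, a contradiction. The strategy described in (1) is $\pi^*$.

(2) Since $G(0)\ge0$, unimodality of $G$ implies \eqref{eq:A}. Lemma~\ref{lem:A}, applied to $V_d$, and \eqref{eq:order} give $\beta_c=\beta_d=\max\{1,V_d'(0)\}$. Applied to $V$, the lemma shows that the quasi-concave function $\max\{V',1\}$ is largest at $0$. It is therefore nonincreasing, and $B=[0,b)$. The two strategies are the strategies $\pi^*$ for the costs $\infty$ and $\beta$, and Theorem~\ref{thm:tri} gives their optimality in the stated cases. The assertions on $c$ follow from Lemma~\ref{lem:ivp}(2) and $V(c)=V(0)+\beta c$.

(3) Suppose that $c>0$. On $[0,c]$, the function $qV-\beta\mu^+=qV(0)-\beta G$ is nonnegative and nondecreasing, and it vanishes at $c$. So it vanishes identically. Since $V>0$ on $(0,c]$, we get $qV=\beta\mu$ there. Hence $\D V=0$ a.e.\ on $[0,\infty)$. Refraction at $b$ with reflection at $0$ is well defined by Step~1 of Appendix~\ref{app:constr}, and it satisfies $A^V\equiv0$ and $\tau=\infty$. It is admissible by the proof of \eqref{eq:adm}, and optimal by Theorem~\ref{thm:value}.
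\end{proof}

\subsection{Necessary and sufficient conditions}

In the following theorem, ``all $\sigma$'' and ``all $F$'' refer to the classes in Assumption~\ref{ass}.

\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}
\item Given $(\mu,\sigma,F)$, the dichotomy holds if and only if $V_d'\le\max\{1,V_d'(0)\}$. In that case,
\[
V=V_c\iff V_d'(0)\ge\beta\iff V_c(0)\ge0,
\]
\[
V=V_d\iff V_d'(0)\le\beta\iff V_c(0)\le0 .
\]
\item Given $(\mu,\sigma)$, the dichotomy holds for all $F$ if and only if $\psi''\ge0$ on $\{\psi'>1\}$.
\item Given $\mu$, the dichotomy holds for all $\sigma$ and $F$ if and only if \eqref{eq:A} holds.
\item Given $\mu$, condition \eqref{eq:B} is equivalent to the following property: for all $\sigma$, $F$ and $\beta$, either a pure refraction strategy or a refraction strategy with reflection at $0$ is optimal from every initial surplus.
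\end{enumerate}
\end{theorem}

\begin{remark}
The counterexamples used for necessity in (2)--(4) have a smooth, bounded and nondecreasing $F$. In (3) and (4), $\sigma$ is also smooth, bounded and bounded away from zero. These functions $F$ are not concave, and we do not claim necessity when only concave bounds are allowed. Proposition~\ref{prop:ex} gives counterexamples with constant $F$ for a class of drifts.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:sharp}}

The counterexamples come from the next lemma, which lets us prescribe the value function on a bounded interval. It is proved in Appendix~\ref{app:real}.

\begin{lemma}\label{lem:real}
Let $\beta\in(1,\infty]$, and let $w$ be a nonnegative solution of \eqref{eq:hjb}--\eqref{eq:bc} for the bound $F\equiv0$. Suppose that $w'(z)<1$ for some $z>0$. Then there is a smooth, bounded, nondecreasing $F$, vanishing on $[0,z]$, for which the proper solution equals $w$ on $[0,z]$.
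\end{lemma}

\emph{Part (1).} Everything follows from Theorem~\ref{thm:tri}, except that $V_c(0)=0$ implies $V=V_d$. In that case $V=V_c$, so $V(0)=0$ and $V'(0)\le\beta\le V_d'(0)$. Lemma~\ref{lem:comp} then gives $V\le V_d$.

\smallskip
\emph{Part (2).} Assume that $\psi''\ge0$ on $\{\psi'>1\}$. Put $\theta=V_d'(0)\ge0$, and suppose that $V_d'(y)>\max\{1,\theta\}$ for some $y$. Since $\D(\theta\psi)\le0$, Lemma~\ref{lem:comp} gives $V_d'\le\theta\psi'$. Hence $\psi'(y)>1$, and therefore $\psi''\ge0$ on all of $[y,\infty)$. The Wronskian $\omega=V_d\psi'-V_d'\psi$ vanishes at $0$ and satisfies
\[
\tfrac12\sigma^2\omega'+\mu\omega=\psi F(1-V_d')^+\ge0,
\]
so $\omega\ge0$. At any point of $[y,\infty)$ where $V_d'>1$, it follows that
\[
\tfrac12\sigma^2V_d''=qV_d-\mu V_d'\ge\frac{V_d'}{\psi'}(q\psi-\mu\psi')=\frac{V_d'}{\psi'}\cdot\tfrac12\sigma^2\psi''\ge0 .
\]
Thus $V_d'\ge V_d'(y)>1$ on $[y,\infty)$, which contradicts $V_d(x)\le x+C_0$. By (1), the dichotomy holds.

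Conversely, suppose that $\psi'(y)>1$ and $\psi''(y)<0$. Choose $z>y$ with $\psi'(z)<\psi'(y)$, and then $\theta>0$ with
\[
\theta\max\{1,\psi'(z)\}<1<\theta\psi'(y).
\]
Lemma~\ref{lem:real}, with $\beta=\infty$ and $w=\theta\psi$, gives a bound $F$ for which $V_d'(0)<1<V_d'(y)$. By (1), the dichotomy fails.

\smallskip
\emph{Part (3).} Sufficiency follows from Lemma~\ref{lem:A} and (1). If \eqref{eq:A} fails, there are points $0<y<z$ with
\begin{equation}\label{eq:yz}
0<\mu(y)<qy,\qquad g(y)<g(z).
\end{equation}
Let $\rho_\eps$ be a smooth probability density supported in $[y,y+\eps]$. For $L>0$, define $\sigma$ by $2/\sigma^2=\eps+L\rho_\eps$, so that
\[
\psi''=(\eps+L\rho_\eps)(q\psi-\mu\psi').
\]
Fix $L$ and let $\eps\to0$. By Gronwall's lemma, $\psi$ and $\psi'$ stay bounded on $[0,z]$. Hence $\psi''=O(\eps)$ on $[0,z]\setminus[y,y+\eps]$. On $[y,y+\eps]$ we have $\psi=y+O(\eps)$, so
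\[
\psi''=L\rho_\eps\,(qy-\mu(y)\psi')
\]
up to a term whose $L^1$ norm is $O(\eps)$. Put $p=qy/\mu(y)>1$. Solving this linear equation for $\psi'$, we obtain
\[
\psi'(z)\to p_L:=p-(p-1)e^{-L\mu(y)}>1,\qquad\psi(z)\to y+p_L(z-y).
\]
Therefore $q\psi(z)-\mu(z)\psi'(z)\to qy+p_L\bigl(q(z-y)-\mu(z)\bigr)$. As $L\to\infty$, this limit tends to $p\,(g(y)-g(z))<0$. Taking $L$ large and then $\eps$ small, we get $\psi'(z)>1$ and $\psi''(z)<0$. By (2), the dichotomy fails for some $F$.

\smallskip
\emph{Part (4).} Sufficiency is Proposition~\ref{prop:uni}(2)--(3). If \eqref{eq:B} fails, there are $0<y<z$ with $\mu(y)>0$ and $g(y)<g(z)$. If $g(y)<0$, then \eqref{eq:yz} holds. The third regime of Theorem~\ref{thm:tri} then occurs for some $\sigma$, $F$ and $\beta$, and no strategy in $\Pi_c\cup\Pi_d$ is optimal from $x\in(0,a)$.

Suppose now that $g(y)\ge0$, and choose $r>0$ with $g(y)<qr<g(z)$. There is a smooth positive function $k$, constant outside a compact set, such that
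\[
\int_0^yk\,(qr-g)>0>\int_0^zk\,(qr-g).
\]
Indeed, it suffices to give $k$ a large mass just to the left of $y$ and a much larger one just to the left of $z$. Set $2/\sigma^2=\eps k$, and let $\phi$ solve $\frac12\sigma^2\phi''+\mu\phi'=q\phi$ with $\phi(0)=r$ and $\phi'(0)=1$. Uniformly on $[0,z]$,
\[
\phi'(x)=1+\eps\int_0^xk\,(qr-g)+O(\eps^2).
\]
Fix $\eps$ so that $\phi'(y)>1>\phi'(z)$, and fix $\beta>1$ with $\beta\phi'(z)<1$.

Let $w$ be the solution of \eqref{eq:hjb} for $F\equiv0$ with $w(0)=\beta r$ and $w'(0)=\beta$. As for $\psi$, its derivative has no first zero, so $w>0$. Lemma~\ref{lem:comp} gives $w'\le\beta\phi'$, and hence $w'(z)<1$. Moreover, $\D w$ does not vanish a.e.\ on $[0,y]$, since otherwise $w'(y)=\beta\phi'(y)>\beta$.

Take the bound $F$ given by Lemma~\ref{lem:real}, so that $V=w$ on $[0,z]$. By Lemma~\ref{lem:ivp}(2), $\D V>0$ on some open interval in $(0,y)$. A strategy that starts in this interval and injects only at the origin spends a positive time in it before ruin. By Theorem~\ref{thm:value}, it is not optimal. \qed

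\subsection{Concave drifts for which the dichotomy fails}

For a concave drift, Proposition~\ref{prop:uni} shows that either of the conditions $\mu(0)\ge0$ and $\mu'(0+)\le q$ is enough for the dichotomy. They cannot both be dropped.

\begin{proposition}\label{prop:ex}
Suppose that $\mu(0)<0$. Then the dichotomy holds if and only if $\beta_d=1$, that is, if and only if $V=V_d$ for every $\beta>1$. If also $\mu(x)>qx$ for some $x$, then for each $\sigma$ the dichotomy fails for all sufficiently large constant bounds $F$. For instance, it fails for
\[
q=1,\qquad\mu(x)=x(4-x)-1,\qquad\sigma\equiv\sqrt2,\qquad F\equiv7 .
\]
\end{proposition}

\begin{proof}
If $V_d'(0)>1$, then $\frac12\sigma^2(0)V_d''(0)=-\mu(0)V_d'(0)>0$, so $\beta_d>V_d'(0)$. The first assertion therefore follows from Theorem~\ref{thm:sharp}(1).

Let $g>0$ on an interval $[y,y+h]$, let $F$ be a large constant, and suppose that $\beta_d=1$. Then $u=1-V_d'\ge0$ and $V_d(x)\le x$, so
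\[
\tfrac12\sigma^2u'=(F-\mu)u+\mu-qV_d\ge(F-\mu)u+g .
\]
On $[y,y+h]$ this gives $u'\ge ku+\delta$, where $\delta>0$ does not depend on $F$, and $k\to\infty$ as $F\to\infty$. Hence
\[
0\le V_d(y+h)\le y+h-\int_y^{y+h}u\le y+h-\delta\,\frac{e^{kh}-1-kh}{k^2},
\]
which is false for large $F$. In the example, $g\ge1$ and $\mu\le3$ on $[1,2]$. We may take $y=h=\delta=1$ and $k=4$, and $(e^4-5)/16>2$.
\end{proof}

\begin{remark}\label{rk:kink}
Let $\mu$ be concave and $\beta_c<\beta<\beta_d$. By Propositions~\ref{prop:Vd} and~\ref{prop:uni}, $I=[a,c]$ with $0<a<c$. Under $\pi^*$, a firm that reaches $a$ from below therefore receives the lump sum $c-a$, although injections carry no fixed cost. On $[a,c]$, the function $qV-\beta\mu$ is convex, nonnegative, zero at $c$ and not identically zero. It is thus positive at $a$, and $V''(a-)>0=V''(a+)$. So $V$ is neither concave nor $C^2$.
\end{remark}

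\appendix

\section{Proof of Lemma~\ref{lem:ver}}\label{app:ver}

For $n>x$, let $T_n=\inf\{t:X_t\ge n\}$. We first show that
\begin{equation}\label{eq:sup}
\E_x\Bigl[\sup_{t\le T}X_{t\wedge\tau}\Bigr]<\infty\quad\text{for every }T<\infty .
\end{equation}
For $s\ge0$ and $h\in(0,1]$, put $Z=\sup_{s\le t\le s+h}X_{t\wedge\tau\wedge T_n}$. This variable is integrable, because $0\le Z\le n+K_{s+h}$. The inequality $\ell\ge0$, the linear upper bounds on $\mu$ and $\sigma$, and the Burkholder--Davis--Gundy inequality give
\[
\E_xZ\le\E_xX_{s\wedge\tau\wedge T_n}+\E_xK_{s+h}+C\sqrt h\,(1+\E_xZ),
\]
with $C$ independent of $n$, $s$ and $h$. Choose $h$ with $C\sqrt h\le1/2$, iterate over $s=0,h,2h,\dots$, and let $n\to\infty$. This proves \eqref{eq:sup}.

Next, It\^o's formula for $e^{-m_1t}X_t$ and Fatou's lemma give
\[
\E_x\bigl[e^{-qT}X_T\ind_{\{T<\tau\}}\bigr]\le e^{-(q-m_1)T}(x+m_0T)+\E_x\int_{[0,T]}e^{-(q-m_1)(T-t)}e^{-qt}\,\dd K_t .
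\]
The right-hand side tends to $0$ as $T\to\infty$, by admissibility and dominated convergence.

Finally, with $\rho=T\wedge\tau\wedge T_n$, formula \eqref{eq:ito} yields
\[
w(x)=\E_x\bigl[e^{-q\rho}w(X_\rho)\bigr]+\E_x\int_{[0,\rho]}e^{-qt}\bigl(\ell_t\,\dd t-\beta\,\dd K_t+\dd A_t^w\bigr).
\]
Let $n\to\infty$ and then $T\to\infty$. By the two estimates above and the linear growth of $w$, the first term tends to $w(0)\E_x[e^{-q\tau}\ind_{\{\tau<\infty\}}]$. The three integrals converge monotonically, and the one in $K$ has a finite limit. Since $\Delta K_\tau=0$, the lemma follows. \qed

\section{Proof of Proposition~\ref{prop:constr}}\label{app:constr}

\emph{Step 1: a fixed floor.} The drift $\nu=\mu-\ell^*$ is Borel and locally bounded. Let
\[
S(x)=\int_0^x\exp\Bigl(-\int_0^y\frac{2\nu}{\sigma^2}\Bigr)\dd y .
\]
The change of variable $Z=S(X)$ turns $\dd X=\nu(X)\dd t+\sigma(X)\dd W$ into an equation without drift, whose coefficient $(S'\sigma)\circ S^{-1}$ is locally Lipschitz. It also turns reflection at $c$ into reflection at $S(c)$. Equations with Lipschitz coefficients have unique strong solutions, with or without reflection at a fixed level; see \cite{Pil14} for the reflected case. By localization, the same holds for our equations up to explosion. There is no explosion to $+\infty$, because $\nu\le m_0+m_1x$ and $\sigma$ grows at most linearly.

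If $x<a$, run the equation without injections until $X$ reaches $0$ or $a$. During this period $A^v=0$. If $0$ is reached first, stop all payments and make no injection. Ruin is then immediate, since $\sigma(0)>0$. It remains to construct the strategy from a point $x\ge a$, when $a<\infty$ and hence $\beta<\infty$.

\smallskip
\emph{Step 2: finitely many floors.} The components of $I(v)$ are compact, because $\beta>1$ and $v(y)\le y+C_0$. Let $[a_1,c_1]$ be the one containing $a$, which may be a single point. Let $[a_i,c_i]$, $i\ge2$, list the other components of positive length.

Define $(X^n,K^n)$ by using the drift $\nu$ and reflecting at the following floor: the largest $c_i$, $i\le n$, such that the surplus has already visited $[a_i,\infty)$. The floor changes at most $n$ times, so Step~1 defines this process. It stays in $[c_1,\infty)$ and never lies in $(a_i,c_i)$ for $i\le n$. All its injections take place within $I(v)$. Thus \eqref{eq:ito} reads
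\begin{equation}\label{eq:iton}
v(X^n_t)=v(x)+\int_0^t(qv-\ell^*-\D v)(X^n_s)\,\dd s+\beta K^n_t+\int_0^t(\sigma v')(X^n_s)\,\dd W_s .
\end{equation}
If the list is finite, take $n$ equal to its length. The term in $\D v$ then vanishes by Lemma~\ref{lem:ivp}(2), and the proof is complete. This covers the case $I(v)=[a,c]$. From now on the list is infinite.

\smallskip
\emph{Step 3: the monotone limit.} We claim that $X^n\le X^{n+1}$. This holds at time $0$. Suppose that it holds at the beginning of a period in which $X^n$ has floor $c$. The floor of $X^{n+1}$ is then at least $c$, so during this period $K^n$ grows only when $X^n\le X^{n+1}$. Apply It\^o's formula to $((S(X^n)-S(X^{n+1}))^+)^2$. The term in $K^n$ vanishes, and the terms in $K^{n+1}$ are nonpositive. After localization, Gronwall's lemma shows that the order is preserved. The period ends when $X^n$ reaches some $a_i$ with $i\le n$ and jumps to $c_i$. By then $X^{n+1}$ has visited $[a_i,\infty)$, so it is also at least $c_i$. The claim follows by induction. Put $X=\lim_nX^n$.

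Let $U(y)=\beta y-v(y)+C_0+1\ge(\beta-1)y+1$. Injections within $I(v)$ do not change $U(X^n)$. The function $\frac12\sigma^2U''+\nu U'$ vanishes a.e.\ on $I(v)$, and elsewhere it equals
\[
\beta\mu-(\beta-1)\ell^*-qv\le\beta(m_0+m_1y).
\]
Hence $e^{-Ct}U(X^n_t)$ is a positive supermartingale, for a constant $C$ independent of $n$. For $R>x$ with $R\notin I(v)$, let $T^n_R=\inf\{t:X^n_t\ge R\}$. These times decrease in $n$ to a stopping time $T_R$, and
\[
\p_x(T_R<t)\le\frac{e^{Ct}U(x)}{(\beta-1)R}.
\]
So $T_R\to\infty$ almost surely as $R\to\infty$, and $X$ is finite.

\smallskip
\emph{Step 4: an occupation estimate.} For a bounded Borel function $f\ge0$, let
\[
u(y)=\int_0^yS'(z)\int_0^z\frac{2f}{\sigma^2S'}\;\dd z .
\]
Then $u$ is nonnegative and nondecreasing, and $\frac12\sigma^2u''+\nu u'=f$ a.e. Since $R\notin I(v)$, the process $X^n$ cannot jump across $R$. It\^o's formula therefore gives
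\begin{equation}\label{eq:krylov}
\E_x\int_0^{T_R}f(X^n_t)\,\dd t\le u(R)\le C_R\int_0^Rf ,
\end{equation}
with $C_R$ independent of $n$ and $f$. In particular $\E_xT_R<\infty$. The bound passes to $X$ for continuous $f$, and hence for Borel $f$. Approximating in $L^1[0,R]$ by continuous functions, we deduce that
\begin{equation}\label{eq:conv}
\E_x\int_0^{T_R}|f(X^n_t)-f(X_t)|\,\dd t\to0
\end{equation}
for every locally bounded Borel function $f$. By Lemma~\ref{lem:ivp}(2) and \eqref{eq:krylov}, we also have
\[
\E_x\int_0^{T_R}\D v(X^n_t)\,\dd t\le C_R\sum_{i>n}\int_{(a_i,c_i)\cap[0,R]}\D v\longrightarrow0 .
\]

\smallskip
\emph{Step 5: the limiting strategy.} By Step~4 and Doob's inequality, along a subsequence all the time integrals and stochastic integrals in \eqref{eq:iton} and in the equation for $X^n$ converge, almost surely and locally uniformly in time. Consequently $K^n_t$ converges for every $t$ to
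\[
K_t=X_t-x-\int_0^t\nu(X_s)\,\dd s-\int_0^t\sigma(X_s)\,\dd W_s,
\]
which is nonnegative and nondecreasing. Moreover,
\[
v(X_t)=v(x)+\int_0^t(qv-\ell^*)(X_s)\,\dd s+\beta K_t+\int_0^t(\sigma v')(X_s)\,\dd W_s .
\]
Replace $K$ and $X$ by their right limits. Each path changes at only countably many times, and both identities remain true. Then $(\ell^*(X),K)$ is a strategy with $X\ge a$. Comparing the last identity with \eqref{eq:ito} gives $A^v\equiv0$. \qed

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}

Take a smooth, bounded, nondecreasing function $F_0$ that vanishes on $[0,z]$ and is positive on $(z,\infty)$. For $\kappa\ge0$, let $v_\kappa$ be the solution for the bound $\kappa F_0$ with the initial data of $w$. By Lemma~\ref{lem:ivp}, $v_\kappa=w$ on $[0,z]$.

Choose $\delta>0$ with $w'\le1-\delta$ on $[z,z+2\delta]$. On this interval, the operator $\D$ for the bound $\kappa F_0$ satisfies $\D w\le0\le\D v_\kappa$. Lemma~\ref{lem:comp} gives $v_\kappa\le w$ and $u:=1-v_\kappa'\ge\delta$ there. Therefore
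\[
\tfrac12\sigma^2u'=(\kappa F_0-\mu)u+\mu-qv_\kappa\ge(\kappa F_0-\mu)u+\mu-qw .
\]
As $\kappa\to\infty$, we get $u'\to\infty$ uniformly on $[z+\delta,z+2\delta]$, and so $v_\kappa(z+2\delta)\to-\infty$.

The set of $\kappa$ for which $v_\kappa$ takes a negative value is thus nonempty. It is open in $[0,\infty)$ and does not contain $0$. Its infimum $\kappa^*$ therefore lies outside it and is a limit of its points. Since $C_0$ does not depend on $F$, Lemmas~\ref{lem:ivp} and~\ref{lem:max} show that $v_{\kappa^*}$ is proper. We take $F=\kappa^*F_0$. \qed

\begin{thebibliography}{GMRR26}

\bibitem[AV06]{AV06} L.~H.~R. Alvarez and J. Virtanen. A class of solvable stochastic dividend optimization problems: on the general impact of flexibility on valuation. \emph{Econom. Theory} 28 (2006), 373--398.

\bibitem[DV22]{DV22} J.-P. D\'ecamps and S. Villeneuve. Learning about profitability and dynamic cash management. TSE Working Paper 1301, 2022.

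\bibitem[GMRR24]{GMRR24} H. Gu\'erin, D. Mata, J.-F. Renaud and A. Roch. Optimal withdrawals in a general diffusion model with control rates subject to a state-dependent upper bound. arXiv:2406.12067.

\bibitem[GMRR26]{GMRR26} H. Gu\'erin, D. Mata, J.-F. Renaud and A. Roch. Optimization of capital injections and absolutely continuous dividend payments in a diffusion model. arXiv:2609.05440.

\bibitem[HT20]{HT20} A. Hening and K. Tran. Harvesting and seeding of stochastic populations: analysis and numerical approximation. \emph{J. Math. Biol.} 81 (2020). arXiv:1911.00734.

\bibitem[Kry80]{Kry80} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem[KS91]{KS91} I. Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Second edition, Springer, 1991.

\bibitem[LP26]{LP26} R. Loeffen and Z. Palmowski. Three-barrier optimal strategies for dividend-injection problem for spectrally negative L\'evy processes. arXiv:2612.48233.

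\bibitem[LZ08]{LZ08} A. L{\o}kka and M. Zervos. Optimal dividend and issuance of equity policies in the presence of proportional costs. \emph{Insurance Math. Econom.} 42 (2008), 954--961.

\bibitem[MFRS26]{MFRS26} T. Mastromonaco, N. Fendri, J.-F. Renaud and C. Simard. A new perspective on the L{\o}kka--Zervos dichotomy for absolutely continuous dividend strategies. arXiv:2604.13302.

\bibitem[Pil14]{Pil14} A. Pilipenko. \emph{An Introduction to Stochastic Differential Equations with Reflection}. Universit\"atsverlag Potsdam, 2014.

\bibitem[Pro05]{Pro05} P.~E. Protter. \emph{Stochastic Integration and Differential Equations}. Second edition, Springer, 2005.

\bibitem[RRS26]{RRS26} J.-F. Renaud, A. Roch and C. Simard. An optimization dichotomy for capital injections and absolutely continuous dividend strategies. \emph{Math. Oper. Res.}, doi:10.1287/moor.2024.0768.

\bibitem[SLG84]{SLG84} S.~E. Shreve, J.~P. Lehoczky and D.~P. Gaver. Optimal consumption for general diffusions with absorbing and reflecting barriers. \emph{SIAM J. Control Optim.} 22 (1984), 55--75.

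\bibitem[ST02]{ST02} S.~P. Sethi and M.~I. Taksar. Optimal financing of a corporation subject to random returns. \emph{Math. Finance} 12 (2002), 155--172.

\bibitem[Thr26]{Thr26} \emph{Optimal and non-optimal single-threshold dividend strategies for a threshold diffusion with a bounded dividend rate}. Preprint, arXiv:2612.16203.

\bibitem[Zvo74]{Zvo74} A.~K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR-Sb.} 22 (1974), 129--149.

\bibitem[ZY16]{ZY16} J. Zhu and H. Yang. Optimal capital injection and dividend distribution for growth restricted diffusion models with bankruptcy. \emph{Insurance Math. Econom.} 70 (2016), 259--271.

\end{thebibliography}

\end{document}
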